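# Distributed Algorithms for Clustering in Arbitrary Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, the communication complexity of $(k,z)$-clustering in general metric spaces in the coordinator model. Suppose that $s$ sites hold points of a metric space in which one point takes $L$ bits to write down. Standard protocols use $\tilde O(skL)$ bits. For Euclidean space, Cohen-Addad, Wang, Woodruff and Zhou (2026) used dimension reduction to make the dependence on $s$ and $L$ additive.

We show that $k$-median needs no geometric assumption. In **every** metric space, including those without small distance sketches, a $(2+\varepsilon)$-approximation can be found with $\tilde O(sk+kL)$ bits, and this is optimal. For $k$-means the same statement is false: the worst-case complexity of a constant-factor approximation with exponent $z$ is $\tilde\Theta(sk+s^{1-1/z}kL)$. We also give tight bounds for $(1+\varepsilon)$-coresets, namely $\tilde\Theta(sk+kL^2/\varepsilon^2)$ for $k$-median and $\tilde\Theta(sk+kL^2/\varepsilon^2+\sqrt s\,kL^{3/2}/\varepsilon)$ for $k$-means, and for constant-factor approximation in every $\ell_p$ space.

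## 1 Introduction

Clustering summarizes a dataset by a few representatives. In the $(k,z)$-clustering problem, the input is a multiset $X$ of $n$ points in a metric space $(M,\mathrm{dist})$. The goal is to find at most $k$ centers $C\subseteq M$ that minimize
$$\mathrm{cost}(X,C)=\sum_{x\in X}\mathrm{dist}(x,C)^z .$$
The cases $z=1$ and $z=2$ are $k$-median and $k$-means. The objects being clustered are often large, such as vectors, matrices, strings or histograms. We write $L$ for the number of bits in one object, so that $|M|\le 2^L$.

In the coordinator model, $X$ is split among $s$ sites, each connected to a coordinator by a private channel. The usual approach has every site cluster its own data and send the $k$ resulting centers [GMMMO03, BEL13, GLZ17]. This costs $\tilde O(skL)$ bits. Chen, Sun, Woodruff and Zhang [CSWZ16] proved that $\Omega(sk)$ bits are necessary, so the approach is optimal when points are short. For long points a gap of nearly $\min(s,L)$ remains.

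Cohen-Addad, Wang, Woodruff and Zhou [CWWZ26] recently closed this gap in Euclidean space. For points in $[\Delta]^d$ and constant accuracy, they use $\tilde O(sk+dk\log(n\Delta))$ bits, so most sites never send or receive a whole point. Their protocol relies on the Johnson–Lindenstrauss lemma to estimate distances from a few bits. Many important spaces have no comparable tool. A constant-factor estimate of an $\ell_\infty$ distance takes $\Omega(d)$ bits [BJKS04], and the trace norm and earth mover distance have no constant-size, constant-factor sketches [AKR15]. We ask whether additive communication is a property of Euclidean space or of clustering itself.

### 1.1 Our Contributions

The answer depends on the objective. Throughout, $\tilde O$ hides powers of $\log(skL/\varepsilon)$ and of $\log\log(n\Phi)$, where $\Phi$ is the aspect ratio of $M$. It never hides a factor of $L$.

**Constant-factor approximation.**

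**Theorem 1.1.** *Fix $z\ge1$ and $\varepsilon>0$. In every metric space with at most $2^L$ points, a $(2^z+\varepsilon)$-approximation for $(k,z)$-clustering can be computed with*
$$\tilde O\big(sk+s^{1-1/z}kL\big)$$
*bits. Conversely, let $k\ge2$, let $L$ be at least a sufficiently large multiple of $\log k$, and let $\alpha\ge1$ be a constant. In some space with at most $2^L$ points, every $\alpha$-approximation protocol uses $\Omega(sk+s^{1-1/z}kL)$ bits.*

The lower bound $\Omega(sk+k\log|M|)$ holds in every space with at least $(100k)^2$ points (Lemma 5.1). Hence **constant-factor $k$-median has complexity $\tilde\Theta(sk+k\log|M|)$ in every such space, whatever its geometry**. For example, it costs $\tilde O(sk+dk)$ bits for binary strings of length $d$ under edit distance, and $\tilde O(sk+dk\log\Delta)$ bits on $[\Delta]^d$ under any norm. For $k$-means, a factor of $\sqrt s$ is unavoidable in general.

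**Coresets.**

**Theorem 1.2.** *Fix $z\in[1,2]$ and let $\tau=L/\varepsilon^2$. In every metric space with at most $2^L$ points, a $(1+\varepsilon)$-coreset can be computed with*
$$\tilde O\big(sk+kL\tau+kL\,s^{1-1/z}\tau^{1/z}\big)$$
*bits. Suppose $k\ge2$, $\varepsilon$ is below a constant, and $L$ is at least a sufficiently large multiple of $\log(k/\varepsilon)$. Then for every $s$, the same expression without the hidden logarithms is a lower bound in some such space. For $z>2$, the upper bound holds with $\tau=L/\varepsilon^z$.*

The optimal coreset size in finite metrics is $\tilde\Theta(k\tau)$ points [FL11, CSS21, CLSS22]. For $k$-median, distributing the data therefore adds only $\tilde O(sk)$ bits to the cost of writing the coreset down.

**$\ell_p$ spaces.**

**Theorem 1.3.** *Fix $z\ge1$ and $p\in[1,\infty]$. Let $k\ge2$, and let $\Delta$ be at least a suitable polynomial in $s,k,d$. On $[\Delta]^d$ with the $\ell_p$ norm, every constant approximation factor above $2^z$ has communication complexity*
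$$\tilde\Theta\big(sk+dk\log\Delta+s^{1-2/z}d^{1-2/p}k\big).$$

In particular, $k$-means is as cheap in $\ell_\infty$ as in $\ell_2$. A product of $s$ and $d$ can appear only when both $z$ and $p$ exceed $2$.

| General metric spaces | Previous upper bound | This work |
|---|---|---|
| $k$-median, constant factor | $\tilde O(skL)$ | $\tilde\Theta(sk+kL)$ |
| $k$-means, constant factor | $\tilde O(skL)$ | $\tilde\Theta(sk+\sqrt s\,kL)$ |
| $k$-median, coreset | $\tilde O(skL+kL^2/\varepsilon^2)$ | $\tilde\Theta(sk+kL^2/\varepsilon^2)$ |
| $k$-means, coreset | $\tilde O(skL+kL^2/\varepsilon^2)$ | $\tilde\Theta(sk+kL^2/\varepsilon^2+\sqrt s\,kL^{3/2}/\varepsilon)$ |

*Figure 1: Communication in bits. The middle column lists the best bounds we know of. Its coreset entries combine the method of [BEL13] with the sample sizes of [FL11, CSS21].*

**Techniques and their origins.** Our main algorithmic idea is to describe each point at increasing precision, and to stop as soon as it is clear that the point will not be sampled. This is close in spirit to precision sampling [AKO11]. The sampling rule draws on the radii of Mettu and Plaxton [MP03], Meyerson's algorithm [Mey01] and Cohen's least-element lists [Coh97]. Its analysis follows [FL11, CSS21].

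The distance sketch for general metrics combines ball growing [MN07] with correlated sampling [BR11], and we do not claim it as new. The lower bounds build on information statistics [BJKS04], its combination with Poincaré inequalities [AJP10], symmetrization [PVZ12] and distributed data processing inequalities [BGMNW16].

**Scope.** We count communication only. In a general metric the parties enumerate balls, which may take time exponential in $L$. Our coreset bound does not replace the specialized Euclidean bound of [CWWZ26]. We leave open whether $k$-means has additive communication in every norm.

## 2 Preliminaries

All parties know $M$, $s$, $k$, $\varepsilon$ and an upper bound $n$ on $|X|$. Nonzero distances lie in $[1,\Phi]$, and $B(y,r)$ is a closed ball. Constants may depend on $z$ and $p$. We write $\bar z=\max(2,z)$, and $\mathrm{OPT}$ for the optimal cost with $k$ centers from $M$.

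Let $\lambda=\lceil C_0(\log(2skL/\varepsilon)+\log\log(4n\Phi))\rceil$ for a large constant $C_0$. "With high probability" means with probability $1-e^{-\Omega(\lambda)}$. This allows union bounds over $\mathrm{poly}(s,k,\lambda)$ events.

Each site sees only its own channel, and the transcript of a channel is self-delimiting. A protocol must succeed with probability $0.99$ on every input. Our lower bounds allow public coins.

**Definition 2.1 (Coreset).** A weighted set $S$ is a $(1+\varepsilon)$-coreset if its weighted cost satisfies $\mathrm{cost}(S,C)=(1\pm\varepsilon)\,\mathrm{cost}(X,C)$ for every nonempty $C\subseteq M$ with $|C|\le k$.

**Fact 2.2 (Bernstein).** A sum of independent, centered variables, each at most $b$ in absolute value and with total variance $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2\sigma^2+2bt/3))$.

The Hellinger distance is defined by $\mathsf h^2(\mu,\nu)=\frac12\|\sqrt\mu-\sqrt\nu\|_2^2$. Its square is jointly convex and does not increase under data processing. Total variation distance is at most $\sqrt2\,\mathsf h$.

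**Fact 2.3 [BJKS04].**

1. If a uniform bit selects a sample from $\mu$ or $\nu$, the mutual information between the bit and the sample is at least $\mathsf h^2(\mu,\nu)$.
2. If $\Pi_{uv}$ is the transcript law of a private-coin two-party protocol on input $(u,v)$, then
$$\mathsf h^2(\Pi_{uv},\Pi_{vu})=\mathsf h^2(\Pi_{uu},\Pi_{vv}),\qquad \mathsf h^2(\Pi_{uv},\Pi_{vv})\le2\,\mathsf h^2(\Pi_{uu},\Pi_{vv}).$$

**Fact 2.4 (Poincaré inequality).** Let $H$ be a regular graph on $V$ whose random walk has spectral gap $\gamma$. For every permutation $\sigma$ of $V$ and every map $f$ from $V$ to a Hilbert space,
$$\mathbb E_{v\in V}\|f(\sigma v)-f(v)\|^2\le4\,\mathrm{Var}(f)\le\frac2\gamma\,\mathbb E_{(u,v)\in E(H)}\|f(u)-f(v)\|^2 .$$

## 3 Technical Overview

**Why fixed-precision sketches do not suffice.** Local clustering leaves $sk$ weighted points, from which the coordinator wants an importance sample. In a general metric, a distance can be estimated within a factor $g$ using about $L/g$ bits. Estimating all the importances at this precision costs $skL/g$ bits. The sample must then be enlarged by a factor $g^z$, which costs another $g^zkL$ bits. For $z=1$, the best choice of $g$ still gives $\sqrt s\,kL$.

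**Variable precision.** We instead let each point draw its random sampling threshold first. A point is discarded if it lies within its threshold of a point that the coordinator already holds. Most points lie far inside their threshold, and a very coarse sketch certifies this. Only about $g^zk$ points need precision $g$. The total cost is roughly
$$\sum_{g=1,2,4,\dots}\min(sk,\,g^zk)\cdot(1+L/g).$$
For $z=1$, the growing number of points exactly cancels the shrinking sketch size. For $z>1$, the dominant term is at $g=s^{1/z}$.

**Lower bounds.** We place most points next to a hidden center and a few at distance $g$ from it. In a product of expanders, no site can be recognized as holding a far point without exchanging $\Omega(L/g)$ bits. When $g\approx s^{1/z}$, one far point costs as much as its whole cluster and must be found. For coresets we use more far points and hide $\Theta(L)$ bits in their distribution. Each recognized far point reveals only $O(\varepsilon^2)$ of these bits.

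## 4 Distributed Clustering Protocols in the Coordinator Model

### 4.1 Comparing Distances at Variable Precision

**Definition 4.1.** A *$(g,r)$-sketch* with error $\delta$ is a public-coin message computed from $x\in M$ with the following property. For each fixed $y\in M$, with probability $1-\delta$, the receiver answers "near" if $\mathrm{dist}(x,y)\le r/g$ and "far" if $\mathrm{dist}(x,y)>r$. The space has *profile* $R(\cdot)\ge1$ if such sketches with $O(R(g)\log(1/\delta))$ bits exist for all $g\ge1$, $r>0$ and $\delta<1/2$. We always take $R(1)=L$.

Only the sketches use public coins. Newman's argument [New91] replaces these by $O(\log(L/\delta))$ private random bits per sketch.

**Lemma 4.2.** *Every metric space with at most $2^L$ points has profile $R(g)=O(L/g+\log(2L))$.*

*Proof.* If $g<4$, send $x$. If $g>4L$, use the sketch for $g=4L$. Otherwise let $m=\lfloor g/4\rfloor$ and $u=r/g$. Since $|M|\le2^L$, some $j\in\{0,\dots,m-1\}$ satisfies
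$$|B(x,(2j+2)u)|\le2^{L/m}\,|B(x,2ju)|.$$
Order $M$ at random with public coins, and let $x^*$ be the first point of $B(x,2ju)$. Put $J=\lceil2^{L/m}\ln(2/\delta)\rceil$. The message consists of $j$ and a random hash of $x^*$ with $\lceil\log(J/\delta)\rceil$ bits. The receiver answers "near" if one of the first $J$ points of $B(y,(2j+1)u)$ has this hash value.

Suppose $\mathrm{dist}(x,y)\le u$. Then
$$B(x,2ju)\subseteq B(y,(2j+1)u)\subseteq B(x,(2j+2)u).$$
So $x^*$ is among those $J$ points except with probability $(1-2^{-L/m})^J\le\delta$.

Suppose $\mathrm{dist}(x,y)>r\ge(4j+1)u$. Then $x^*$ is outside the receiver's ball, and a hash collision has probability at most $\delta$. ∎

**Lemma 4.3.** *The space $([\Delta]^d,\ell_p)$ has a profile with $R(g)=\tilde O(1+d^{1-2/p}/g^2)$ for $g\ge g_0$ and $R(g)=L$ for $g<g_0$, where $g_0=O(\log^2(2d))$.*

The proof is in Appendix A. Let $G$ be the least power of two that is at least $s^{1/z}$.

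> **Algorithm 1: Filter$(q,t,A')$.** A site holds $q$, the coordinator holds $A'\subseteq M$, and both know $t$.
>
> 1. For levels $g=G,G/2,\dots,2$, the site sends a fresh $(g,t)$-sketch of $q$ with error $e^{-\lambda}$. If some $y\in A'$ is declared near, return *yes*.
> 2. At level $g=1$, the site sends $q$. Return *yes* if $\mathrm{dist}(q,A')\le t$, and *no* otherwise.

We make $\mathrm{poly}(s,k,\lambda)$ calls, each with $|A'|\le sk$. Thus with high probability no sketch errs, and we assume this from now on. Definition 4.1 then gives the following.

**Lemma 4.4.** *Filter returns yes exactly when $\mathrm{dist}(q,A')\le t$. If it returns no, the coordinator knows $q$. Level $g$ costs $\tilde O(R(g))$ bits, and a level $g<G$ is reached only if $\mathrm{dist}(q,A')>t/(2g)$.*

We express all communication bounds through
$$\Gamma(\tau)=\tau L+\max_{g\ge1}\ \min(s,g^z\tau)\,R(g),\qquad\tau\ge1 .$$
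Note that $\Gamma(\tau)\ge s$, and that $\Gamma(a\tau)\le a\,\Gamma(\tau)$ for $a\ge1$.

### 4.2 Estimating Local Radii

Each site computes an optimal set of at most $k$ centers for its own data. Let $q(x)$ be the local center serving $x$, and let $w_q\ge1$ be the number of points served by $q$. Let $P$ be the disjoint union of the local centers, so $|P|\le sk$. Local optimality and the triangle inequality give, for $|C|\le k$,
$$\sum_{x\in X}\mathrm{dist}(x,q(x))^z\le\mathrm{OPT},\qquad\sum_{q\in P}w_q\,\mathrm{dist}(q,C)^z\le2^z\,\mathrm{cost}(X,C).\tag{1}$$

Fix $F>0$, which is a guess for $\mathrm{OPT}/k$. Write $w(B)$ for the weight of $P$ in a set $B$, and define
$$\rho(y)=\min\{r>0:\ w(B(y,r))\,r^z\ge F\}.$$
Containment of balls gives $\rho(y')\le\rho(y)+\mathrm{dist}(y,y')$.

**Lemma 4.5.** $\sum_{q\in P}w_q\rho(q)^z=O(\mathrm{OPT}+kF)$.

*Proof.* Assign $P$ to an optimal solution for $X$. Consider a center $c$ that receives weight $W>0$ at cost $D$, and let $u^z=2(F+D)/W$. By Markov's inequality, $w(B(c,u))\ge W/2$, so $\rho(c)\le u$. Since $\rho(q)\le\mathrm{dist}(q,c)+u$, this cluster contributes $O(D+F)$. Summing over the clusters and applying (1) proves the claim. ∎

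> **Algorithm 2: Radii$(F)$.** Run $\lambda$ independent trials. In trial $\iota$:
>
> 1. Each $q\in P$ draws a standard exponential variable $e_q$. Its site announces $r_q$, the value $(Fe_q/w_q)^{1/z}$ rounded up to a power of two.
> 2. Start with $A_\iota=\emptyset$ and go through the announced values $t$ in increasing order. For every $q$ with $r_q=t$, run Filter$(q,t,\{a\in A_\iota:r_a<t\})$. Add $q$ to $A_\iota$ if the answer is *no*.
>
> Let $A=\bigcup_\iota A_\iota$. For $y\in M$, let $\hat\rho(y)$ be the following value rounded up to a power of two:
> $$\max_\iota\ \min_{a\in A_\iota}\ \max\big(r_a,\mathrm{dist}(y,a)\big).$$

Here $r_a$ always refers to the trial under consideration. The coordinator can evaluate $\hat\rho$ at any point, and $\mathrm{dist}(y,A)\le\hat\rho(y)$.

**Lemma 4.6.** *With high probability, $\rho(q)\le\hat\rho(q)\le8\lambda\rho(q)$ for all $q\in P$. If $F\ge\mathrm{OPT}/k$ and $1\le kF\le 2n\Phi^z$, then with high probability Radii uses $\tilde O(k\Gamma(1))$ bits.*

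*Proof.* Fix a trial, and let $\psi(q)=\min_{q'\in P}\max(r_{q'},\mathrm{dist}(q,q'))$. Every $q'$ is within distance $r_{q'}$ of some $a\in A_\iota$ with $r_a\le r_{q'}$. Hence
$$\text{some }a\in A_\iota\text{ has }r_a\le\psi(q)\text{ and }\mathrm{dist}(q,a)\le2\psi(q).\tag{2}$$
The minimum that defines $\hat\rho(q)$ in this trial therefore lies in $[\psi(q),2\psi(q)]$.

The probability that no point of a set $B$ has unrounded radius at most $u$ is $\exp(-w(B)u^z/F)$. We apply this twice.

* Taking $u=\lambda\rho(q)$ and $B=B(q,u)$ shows that $\psi(q)\le2\lambda\rho(q)$ except with probability $e^{-\lambda}$.
* Take $u=\rho(q)$, and let $B$ be the open ball of that radius around $q$. Then $w(B)u^z\le F$, so $\psi(q)\ge\rho(q)$ with probability at least $1/e$.

Taking the maximum over the $\lambda$ trials proves the first claim.

By (2) and Lemma 4.4, a point $q$ reaches a level $g<G$ only if $r_q\le4g\psi(q)$, and hence only if $r_q\le8g\lambda\rho(q)$. The latter events are independent over $q$. By Lemma 4.5, their probabilities sum to at most
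$$(8g\lambda)^z\sum_qw_q\rho(q)^z/F=\tilde O(g^zk).$$
By a Chernoff bound, $\tilde O(k\min(s,g^z))$ points reach level $g$. This also holds at level $G$, because $G^z\ge s$. There are $O(\lambda)$ levels. Finally, with high probability all $e_q$ lie in $[e^{-\lambda},\lambda]$, so each announced exponent takes $O(\lambda)$ bits. ∎

### 4.3 Coreset Construction

For $x\in X$ and $\tau\ge1$, define
$$\theta_x=\max\big(\mathrm{dist}(x,q(x)),\,\hat\rho(q(x))\big),\qquad\pi_x=\min(1,\tau\theta_x^z/F).$$
The sites do not know these probabilities. The next algorithm nevertheless samples according to them exactly.

> **Algorithm 3: Sample$(F,\tau)$.**
>
> 1. Each $x\in X$ draws $u_x$ uniformly from $[0,1]$ and sets $r_x=(Fu_x/\tau)^{1/z}$. If $r_x\le\mathrm{dist}(x,q(x))$, its site sends $(x,q(x))$.
> 2. For each $q\in P$, the site announces the largest power of two $t_q$ strictly below $\min\{r_x:q(x)=q\}$. For each trial $\iota$, run Filter$(q,t_q,\{a\in A_\iota:r_a\le t_q\})$.
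> 3. If one of these calls returns *no*, the coordinator sends $\hat\rho(q)$. The site then sends $(x,q)$ for each remaining $x$ with $q(x)=q$ and $r_x\le\hat\rho(q)$.
> 4. Output the set $S$ of received points $x$, with weights $1/\pi_x$.

**Lemma 4.7.** *The set $S$ contains each $x$ independently with probability $\pi_x$. Under the hypotheses and conclusion of Lemma 4.6, and for $\log\tau=O(\lambda)$, Sample uses $\tilde O(k\Gamma(\tau))$ bits with high probability.*

*Proof.* All calls for $q$ return *yes* exactly when $\hat\rho(q)\le t_q$. In that case no point served by $q$ has $r_x\le\hat\rho(q)$. Thus $S=\{x:r_x\le\theta_x\}$, which proves the first claim. The coordinator can compute $\pi_x$ from the pair $(x,q(x))$.

A call for $q$ reaches a level $g<G$ only if $\hat\rho(q)>t_q/(2g)$. Some point served by $q$ then has $r_x<4g\hat\rho(q)$. This has probability at most $w_q\tau(4g\hat\rho(q))^z/F$, independently over $q$. By Lemma 4.5 and a Chernoff bound, $\tilde O(k\min(s,g^z\tau))$ calls reach level $g$.

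Similarly, (1) and Lemma 4.5 give $\sum_x\pi_x=\tilde O(\tau k)$. Each sampled point costs $O(L)$ bits. With high probability, each exponent costs $O(\lambda)$ bits. ∎

**Lemma 4.8.** *Suppose $\hat\rho\ge\rho$ on $P$, and fix $Y\subseteq M$ before sampling. Let $\tau\ge C_1(\lambda+\log|Y|)/\varepsilon^{\bar z}$ for a large constant $C_1$. With high probability, every nonempty $C\subseteq Y$ with $|C|\le k$ satisfies*
$$|\mathrm{cost}(S,C)-\mathrm{cost}(X,C)|=O(\varepsilon)\big(\mathrm{cost}(X,C)+kF\big).$$

The proof is in Appendix B.

**Theorem 4.9.** *In a space with profile $R$, the coordinator can compute*

1. *a $(1+\varepsilon)$-coreset with $\tilde O(k\Gamma(L/\varepsilon^{\bar z}))$ bits;*
2. *a $(2^z+\varepsilon)$-approximate solution with $\tilde O(k\Gamma(\varepsilon^{-z-1}))$ bits.*

*Proof.* We may assume that $\varepsilon$ is small, and we rescale it by a constant at the end. Suppose first that $1\le kF\le\max(1,2\,\mathrm{OPT})$. Any positive cost is at least $1$, and a solution of cost zero also has cost zero on $S\subseteq X$. The error in Lemma 4.8 is therefore $O(\varepsilon)\,\mathrm{cost}(X,C)$.

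For part 1, run Radii and Sample, and apply Lemma 4.8 with $Y=M$.

For part 2, run Radii and then run Sample twice, with $\tau$ a large multiple of $\lambda\varepsilon^{-z-1}$. Call the two samples $S'$ and $S$, and let $Y=A\cup S'$. The coordinator outputs the set of at most $k$ points of $Y$ that has the least cost on $S$. We cap the communication below, which ensures $\log|Y|=O(\lambda)$. By Lemma 4.8, it suffices to show that $Y$ contains a good solution.

Let $Q$ be an optimal cluster with center $c$, and put $\bar r^z=\mathrm{cost}(Q,c)/|Q|$. By Markov's inequality, the set $Q'=Q\cap B(c,(1+\varepsilon)\bar r)$ has at least $\varepsilon|Q|/2$ points. There are two cases.

* If some $x\in Q'$ has $\theta_x^z\le\varepsilon^zF/|Q|$, then $\mathrm{dist}(x,A)\le2\theta_x\le2\varepsilon(F/|Q|)^{1/z}$.
* Otherwise, $S'$ misses $Q'$ with probability at most $\exp(-\tau\varepsilon^{z+1}/2)$.

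With high probability, then, $Y$ has a point within $(1+\varepsilon)\bar r+2\varepsilon(F/|Q|)^{1/z}$ of $c$ for every optimal cluster. By Minkowski's inequality, these points form a solution $C^*$ with
$$\mathrm{cost}(X,C^*)^{1/z}\le(2+\varepsilon)\,\mathrm{OPT}^{1/z}+2\varepsilon(kF)^{1/z}.$$
If $\mathrm{OPT}\ge1$, this is a $(2+O(\varepsilon))^z$-approximation. If $\mathrm{OPT}=0$, its cost is below $1$ and hence zero.

It remains to find $F$. Consider the guesses $kF=2^j$ for $0\le j\le\lceil\log(n\Phi^z)\rceil$. Abort a run as soon as it exceeds the communication bound of Lemmas 4.6 and 4.7. With high probability, no executed run with $2^j\ge\mathrm{OPT}$ is aborted.

A binary search with $O(\lambda)$ independent runs finds an index $j$ such that run $j$ finishes, and either $j=0$ or run $j-1$ was aborted. Then $2^j\le\max(1,2\,\mathrm{OPT})$. By a union bound over the runs, the output of run $j$ is correct with high probability. ∎

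**Upper bounds in Theorems 1.1–1.3.** We have $\min(s,g^z\tau)\le g\,s^{1-1/z}\tau^{1/z}$. Lemma 4.2 therefore gives
$$\Gamma(\tau)=\tilde O\big(s+L\tau+L\,s^{1-1/z}\tau^{1/z}\big),$$
which proves the upper bounds in Theorems 1.1 and 1.2.

For Theorem 1.3, we have $\min(s,g^z)\le g^2\max(1,s^{1-2/z})$, and the levels $g<g_0$ contribute $\tilde O(L)$. Lemma 4.3 then gives $\Gamma(1)=\tilde O(s+d\log\Delta+s^{1-2/z}d^{1-2/p})$.

## 5 Lower Bounds

We start with a bound that holds in every space. Its first term is essentially the bound of [CSWZ16], adapted to protocols that output only the centers.

**Lemma 5.1.** *If $|M|\ge(100k)^2$, then any finite approximation factor requires $\Omega(sk+k\log|M|)$ bits.*

*Proof.* If one site holds $k$ arbitrary points, the output must identify them. This takes $\Omega(\log\binom{|M|}k)=\Omega(k\log|M|)$ bits.

For $s\ge2$, deciding whether $s$ subsets of $[k]$ cover $[k]$ is set disjointness after complementation. It requires $\Omega(sk)$ bits [BEOPV13]. To solve it, map $[k]$ into $M$ by a public random injection, run the clustering protocol on the images, and accept if the output is the image of $[k]$. If the sets cover $[k]$, this is the only solution of cost zero. Otherwise, the image of a missing element appears in the output with probability at most $k/(|M|-k)$. ∎

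### 5.1 Far Points Are Expensive to Recognize

Let $g$ and $T$ be positive integers. Let $H$ be a regular graph on $V$, with loops allowed and with spectral gap $\gamma$. Assume that $|V|$ is at least $2T$ times the size of the largest ball of radius $2g+2$.

There are then permutations $\sigma_0=\mathrm{id},\sigma_1,\dots,\sigma_T$ of $V$ such that, for every $v$, the vertices $\sigma_0(v),\dots,\sigma_T(v)$ are at pairwise distance greater than $2g+2$. Indeed, once the earlier permutations are chosen, the permitted pairs $(v,\sigma_t(v))$ form a bipartite graph of minimum degree at least $|V|/2$. Such a graph has a perfect matching.

We use two choices of $H$:

* a constant-degree expander [HLW06], for which $\gamma=\Omega(1)$ and $\log|V|=O(g+\log T)$;
* a path with a loop at each end, for which $|V|=O(Tg)$ and $\gamma=\Omega(|V|^{-2})$.

**The hard distribution.** There are $\kappa=\lfloor k/2\rfloor$ blocks. Block $j$ has a uniformly random hidden center $a_j\in V^m$. Site $i$ receives one point $x_{ij}\in V^m$ in each block, generated independently as follows.

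1. Draw a type $\zeta_{ij}\in\{0\}\cup([m]\times[T])$ from a fixed distribution $\nu_j$, with $\nu_j(0)=1-\eta\ge1/2$.
2. For each coordinate $l$, let $x_{ijl}$ be a lazy step from $a_{jl}$. That is, stay with probability $1/2$, and otherwise move to a random neighbor.
3. If $\zeta_{ij}=(l,t)$, overwrite $x_{ijl}$ by $\sigma_t(a_{jl})$.

Points of type $0$ are *near*, and all others are *far*. Let $\Pi$ be the coordinator's entire view, including its own coins and the public coins. For $0\le t\le T$, let $\mathbb P^{ij}_{l,t}$ be the law of $(a,\Pi)$ when $x_{ij}$ is instead generated by step 2 and then $x_{ijl}$ is set to $\sigma_t(a_{jl})$. For $t\ge1$, this is the law conditioned on $\zeta_{ij}=(l,t)$.

**Lemma 5.2.** *For any protocol using at most $\mathcal B$ bits and any $t\in[T]$,*
$$\sum_{i,j,l}\mathsf h^2\big(\mathbb P^{ij}_{l,t},\mathbb P^{ij}_{l,0}\big)\le32\,\mathcal B/\gamma .$$

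*Proof.* Fix $i$. Alice plays site $i$. Bob knows $a$, generates the other sites' inputs privately, and plays all other parties. Let $\Pi_i$ be the transcript between them.

We define auxiliary variables $W_{jl}$. If $\zeta_{ij}$ overwrites coordinate $l$, put $W_{jl}=a_{jl}$. Otherwise, let $W_{jl}$ consist of a uniformly random oriented edge $(u,v)$ and a fair bit. The bit selects one of $x_{ijl},a_{jl}$ to equal $u$, and the other is uniform in $\{u,v\}$. By symmetry of the edge distribution, this produces the correct law of $(x_{ijl},a_{jl})$.

Let $W$ consist of all the $W_{jl}$, the types of site $i$, and the public coins. Given $W$, all the variables $x_{ijl}$ and $a_{jl}$ are independent. Hence
$$\mathbb E|\Pi_i|\ge I(x_i,a;\Pi_i\mid W)\ge\frac12\sum_{j,l}I_{jl},\qquad I_{jl}:=I(x_{ijl},a_{jl};\Pi_i\mid W,\zeta_{ij}=0).\tag{3}$$

Fix $(j,l)$, and fix all of $W$ except $W_{jl}$, with $\zeta_{ij}=0$. This defines a private-coin protocol on inputs $(x_{ijl},a_{jl})=(u,v)$. Let $\Pi_{uv}$ be its transcript law, and let $I$ be the corresponding term in the average that defines $I_{jl}$. By Fact 2.3 and the triangle inequality,
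$$I\ge\tfrac12\,\mathbb E_{(u,v)\in E(H)}\big[\mathsf h^2(\Pi_{uu},\Pi_{vu})+\mathsf h^2(\Pi_{uu},\Pi_{uv})\big]\ge\tfrac14\,\mathbb E_{(u,v)\in E(H)}\,\mathsf h^2(\Pi_{uu},\Pi_{vv}).$$
Apply Fact 2.4 to $v\mapsto\sqrt{\Pi_{vv}}$, and then apply the inequality in Fact 2.3(2). This gives
$$\mathbb E_v\,\mathsf h^2(\Pi_{\sigma_t(v),v},\Pi_{vv})\le16I/\gamma .$$

Given the fixed variables, $v$ and $\Pi_i$, the rectangle property shows that Bob's private randomness is independent of Alice's input. Together, these objects determine $(a,\Pi)$. Data processing and convexity therefore yield
$$\mathsf h^2(\mathbb P^{ij}_{l,t},\mathbb P^{ij}_{l,0})\le16I_{jl}/\gamma .$$
Now sum over $j,l$ and $i$, using (3) and $\sum_i\mathbb E|\Pi_i|\le\mathcal B$. ∎

### 5.2 Constant-Factor Approximation

We place the hard distribution in one of two spaces.

* **General metric.** Take $H$ to be an expander and $M=[\kappa]\times V^m$. Within a block, the distance is $\min(g,\max_l\mathrm{dist}_H(x_l,x'_l))$. Between blocks it is $g$. Put $r_0=1$.
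* **$\ell_p$.** Take $H$ to be a path, identified with an interval of integers, and let $m=d-1$. Append the coordinate $2gj$ to the points of block $j$. A center belongs to block $j$ if its last coordinate differs from $2gj$ by less than $g$. Put $r_0=d^{1/p}$.

In both spaces, a near point is within distance $r_0$ of its hidden center.

**Lemma 5.3.** *Let $T=70$ and $g=\lceil r_0(100\alpha s)^{1/z}\rceil$. In either space, an $\alpha$-approximation requires $\Omega(\gamma skm)$ bits.*

*Proof.* Let $\eta=1/(10s)$, and make all far types equally likely. The number $N$ of far points is binomial with mean $\kappa/10$. Size biasing and Markov's inequality give
$$\mathbb E[N\cdot\mathbf 1_{N\le\kappa}]=\frac\kappa{10}\Pr[\mathrm{Bin}(s\kappa-1,\eta)\le\kappa-1]\ge0.09\kappa .$$

When $N\le\kappa$, opening the hidden centers and the far points costs at most $s\kappa r_0^z$. A correct output then leaves at most $\kappa/100$ far points at distance $g$ or more. So, in expectation, at least $0.99(0.09-0.01)\kappa\ge0.07\kappa$ far points are at distance less than $g$ from the output.

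Let $\mathcal E_{jlt}$ be the event that some output center in block $j$ has its $l$-th coordinate at distance less than $g$ from $\sigma_t(a_{jl})$. By the previous paragraph, the average of $\mathbb P^{ij}_{l,t}(\mathcal E_{jlt})$ over $i,j,l$ and $t\in[T]$ is at least $0.7$.

On the other hand, for fixed $j$ and $l$, a center witnesses $\mathcal E_{jlt}$ for at most one $t$. The law $\mathbb P^{ij}_{l,0}$ arises from the original distribution by conditioning on an event of probability $(1-\eta)/2\ge0.45$. There are at most $k\le3\kappa$ centers in all. Thus the average of $\mathbb P^{ij}_{l,0}(\mathcal E_{jlt})$ is at most $3/(0.45T)<0.1$.

The average total variation distance is therefore at least $0.6$, and the average of $\mathsf h^2$ is at least $0.18$. Lemma 5.2 completes the proof. ∎

**Lower bounds in Theorems 1.1 and 1.3.** For the expander, choose $m=\lfloor L/(C_2g)\rfloor$ for a large constant $C_2$, so that $|M|\le2^L$. If $m\ge1$, Lemma 5.3 gives $\Omega(skL/g)=\Omega(s^{1-1/z}kL)$. If $m=0$, this quantity is $O(sk)$, and Lemma 5.1 applies.

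For the path with $d\ge2$, Lemma 5.3 gives $\Omega(skd/g^2)=\Omega(s^{1-2/z}d^{1-2/p}k)$. The instance fits in a grid of side $O(kg)$. For $d=1$ this term is $O(sk)$. Lemma 5.1 supplies the remaining terms in both theorems.

### 5.3 Coresets

Assume the hypotheses of the lower bound in Theorem 1.2, and let $\tau=L/\varepsilon^2$. A coreset yields an approximate solution, so Lemma 5.1 gives the term $sk$. The next lemma is proved by counting in Appendix C. For Euclidean space, [ZTHH24] proves bit lower bounds by the same general method.

**Lemma 5.4.** *In some space with at most $2^L$ points, computing a $(1+\varepsilon)$-coreset requires $\Omega(kL\tau)$ bits, even when one site holds all the data.*

It remains to prove the mixed term.

**Lemma 5.5.** *In some space with at most $2^L$ points, computing a $(1+\varepsilon)$-coreset requires $\Omega(kL\,s^{1-1/z}\tau^{1/z})$ bits.*

*Proof.* **Parameters.** For a large constant $C_3$, put
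$$\omega=\frac{(3/4)^z-(1/2)^z}2,\qquad\beta=\frac{60\varepsilon}\omega\le\frac12,\qquad g=\Big\lfloor\Big(\frac{C_3\beta^2s}{400L}\Big)^{1/z}\Big\rfloor .$$
If $g<4$, then $s=O(\tau)$ and Lemma 5.4 suffices. So assume $g\ge4$. The desired bound is then $\Theta(skL/g)$.

Let $m=\lfloor L/(C_3g)\rfloor$. If $m=0$, Lemma 5.1 suffices, so assume $m\ge1$. Use an expander, and set $T=2g$, $\eta=g^{-z}$ and $K=mg$. These choices give
$$400K/\beta^2\le\eta s=O(K/\beta^2).\tag{4}$$

Pair the $T$ far types within each coordinate, and rename the resulting types $(b,+)$ and $(b,-)$ for $b\in[K]$. Each block receives an independent uniform vector $c_j\in\{\pm1\}^K$, and
$$\nu_j(b,\pm)=\frac\eta{2K}(1\pm\beta c_{jb}).$$

**The space.** Start from the general metric of Section 5.2. In every block, add a special point $[a,c]$ for each $a\in V^m$ and $c\in\{\pm1\}^K$. Let $F_{a,c}$ be the set of all possible points of the types $(b,c_b)$, $b\in[K]$, when the hidden center is $a$. For an ordinary point $x$ of the same block, define
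$$\mathrm{dist}([a,c],x)=\min\big(3g/4,\ g/2+\mathrm{dist}(x,F_{a,c})\big).$$
All other new distances are $g$. The displayed function is $1$-Lipschitz in $x$, all new distances lie in $[g/2,g]$, and all old distances are at most $g$. Hence this is a metric. It has at most $2^L$ points when $C_3$ is large.

**A coreset reveals the hidden signs.** For a sign array $c'$, let $C(c')=\{a_j,[a_j,c'_j]:j\in[\kappa]\}$. Near points are served by $a_j$ at cost at most $1$. Far points of different types are at distance $g$ from each other. So a far point of type $(b,\pm)$ in block $j$ is served at distance $g/2$ if its sign equals $c'_{jb}$, and at distance $3g/4$ otherwise.

Let $\xi_{jb}$ be the number of points of type $(b,+)$ minus the number of type $(b,-)$ in block $j$. Then $\mathrm{cost}(X,C(c'))$ equals a term independent of $c'$, minus $\omega g^z\langle c',\xi\rangle$. It is always at most $s\kappa+g^zN$, where $N$ is the number of far points.

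Let $\hat c$ minimize the coreset's cost over all $C(c')$. This is a function of $(a,\Pi)$. When the protocol succeeds,
$$\omega g^z\langle c-\hat c,\xi\rangle\le3\varepsilon(s\kappa+g^zN),$$
and the right side has expectation $6\varepsilon s\kappa$.

Given $c$, the variable $\xi_{jb}$ has mean $\mu c_{jb}$, where $\mu=\beta\eta s/K$, and variance at most $\eta s/K$. If $D$ is the Hamming distance between $c$ and $\hat c$, then
$$2\mu D\le\langle c-\hat c,\xi\rangle+2\|\xi-\mu c\|_1 .$$
Allowing for the failure probability and using (4), we get
$$\frac{\mathbb E D}{\kappa K}\le0.01+\frac{3\varepsilon}{\omega\beta}+\frac1\beta\sqrt{\frac K{\eta s}}\le0.11 .$$
The bits of $c$ are independent of each other and of $a$. Applying Fano's inequality to each bit, together with concavity of entropy, gives
$$\sum_jI(c_j;\Pi\mid a,c_{-j})=\Omega(\kappa K).\tag{5}$$

**Only recognized points give information.** Fix $j$, $a$, $c$, the public coins and the coordinator's coins. The sites' inputs are now independent. Given the types in block $j$, the probability of a transcript therefore factors as $\prod_if_i(\zeta_{ij})$, where each $f_i$ also depends on the transcript.

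Let $\nu^0$ be $\nu_j$ with $\beta$ replaced by $0$. Let $\chi(b,\pm)=\pm c_{jb}$ and $\chi(0)=0$, so that $\nu_j=(1+\beta\chi)\nu^0$. Define
$$\bar f_i=\mathbb E_{\nu^0}f_i,\qquad\phi_i=\frac{\mathbb E_{\nu^0}[\chi f_i]}{\bar f_i},\qquad Q_i=\prod_{i'\ne i}\mathbb E_{\nu_j}f_{i'},$$
with $\phi_i=0$ when $\bar f_i=0$.

Let $\mathbb Q$ be the transcript law, and let $\mathbb Q^0$ be the law when block $j$ uses $\nu^0$. Then $\mathbb Q/\mathbb Q^0=\prod_i(1+\beta\phi_i)$. For each fixed type $\zeta$, the quantity $Q_if_i(\zeta)$ is a probability distribution on transcripts. Consequently,
$$\mathbb E_{\mathbb Q}\frac{\phi_i}{1+\beta\phi_i}=\sum_{\text{transcripts}}Q_i\,\mathbb E_{\nu^0}[\chi f_i]=\mathbb E_{\nu^0}\chi=0 .$$
Subtracting this identity from $\mathbb E_{\mathbb Q}\phi_i$, and measuring divergence in nats, gives
$$\mathrm{KL}(\mathbb Q\|\mathbb Q^0)\le\beta\sum_i\mathbb E_{\mathbb Q}\phi_i=\beta^2\sum_i\mathbb E_{\mathbb Q}\frac{\phi_i^2}{1+\beta\phi_i}=\beta^2\sum_i\sum_{\text{transcripts}}Q_i\bar f_i\phi_i^2 .$$

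Write $f_\pm=f_i(b,\pm)$, with $b$ uniform in $[K]$. Then
$$\bar f_i\phi_i=\frac\eta2\,\mathbb E_b[c_{jb}(f_+-f_-)],\qquad\mathbb E_b(\sqrt{f_+}+\sqrt{f_-})^2\le4\bar f_i/\eta .$$
By Cauchy–Schwarz, $\bar f_i\phi_i^2\le\eta\,\mathbb E_b(\sqrt{f_+}-\sqrt{f_-})^2$. Averaging over $a$ and the coins, we obtain
$$\mathbb E\,\mathrm{KL}(\mathbb Q\|\mathbb Q^0)\le2\beta^2\eta\sum_i\mathbb E_b\,\mathsf h^2\big(\mathbb P^{ij}_{b,+},\mathbb P^{ij}_{b,-}\big).$$

The two types in a pair share a coordinate $l$. Use the triangle inequality through $\mathbb P^{ij}_{l,0}$, sum over $j$, and apply Lemma 5.2 for each fixed $c$. For a protocol with $\mathcal B$ bits, the total is $O(\beta^2\eta\mathcal B/m)$.

Since $\mathbb Q^0$ does not depend on $c_j$, the expected divergence bounds $I(c_j;\Pi\mid a,c_{-j})$ from above. Combining this with (5) and (4) gives
$$\mathcal B=\Omega\Big(\frac{\kappa Km}{\beta^2\eta}\Big)=\Omega(skm)=\Omega(skL/g).\qquad∎$$

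Lemmas 5.1, 5.4 and 5.5 together prove the lower bound in Theorem 1.2.

## References

[AJP10] A. Andoni, T. S. Jayram, M. Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. SODA 2010.

[AKO11] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[AKR15] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC 2015.

[And17] A. Andoni. High frequency moments via max-stability. ICASSP 2017.

[BEL13] M.-F. Balcan, S. Ehrlich, Y. Liang. Distributed $k$-means and $k$-median clustering on general topologies. NeurIPS 2013.

[BEOPV13] M. Braverman, F. Ellen, R. Oshman, T. Pitassi, V. Vaikuntanathan. A tight bound for set disjointness in the message-passing model. FOCS 2013.

[BGMNW16] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.

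[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[BR11] M. Braverman, A. Rao. Information equals amortized communication. FOCS 2011.

[CLSS22] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. STOC 2022.

[Coh97] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS, 1997.

[CSS21] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. STOC 2021.

[CSWZ16] J. Chen, H. Sun, D. P. Woodruff, Q. Zhang. Communication-optimal distributed clustering. NeurIPS 2016.

[CWWZ26] V. Cohen-Addad, L. Wang, D. P. Woodruff, S. Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615, 2026.

[FL11] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC 2011.

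[GLZ17] S. Guha, Y. Li, Q. Zhang. Distributed partial clustering. SPAA 2017.

[GMMMO03] S. Guha, A. Meyerson, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams: theory and practice. IEEE TKDE, 2003.

[HLW06] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.

[Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. JACM, 2006.

[Mey01] A. Meyerson. Online facility location. FOCS 2001.

[MN07] M. Mendel, A. Naor. Ramsey partitions and proximity data structures. JEMS, 2007.

[MP03] R. R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[New91] I. Newman. Private vs. common random bits in communication complexity. IPL, 1991.

[PVZ12] J. M. Phillips, E. Verbin, Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. SODA 2012.

[ZTHH24] X. Zhu, Y. Tian, L. Huang, Z. Huang. Space complexity of Euclidean clustering. arXiv:2403.02971, 2024.

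## A Sketches for $\ell_p$

*Proof of Lemma 4.3.* For $g<g_0$, send the point. For $g\ge g_0$, we construct random linear forms $S_1,\dots,S_m$ with two properties, where $v=x-y$.

* If $\|v\|_p\le r/g$, then $\max_b|S_b(v)|\le r/1000$ with probability at least $0.95$.
* If $\|v\|_p>r$, then $\max_b|S_b(v)|\ge r/5$ with probability at least $0.49$.

For $p\le2$, one form with independent standard symmetric $p$-stable coefficients suffices once $g$ exceeds a constant [Ind06]. Its value is $\|v\|_p$ times a stable variable whose density is at most $1/\pi$.

For $p>2$, we follow [And17]. Let $u_i=v_i/e_i^{1/p}$ for independent standard exponential variables $e_i$, and let $u=v$ when $p=\infty$. Then $\|u\|_\infty$ is distributed as $\|v\|_p/e_1^{1/p}$. Each of the bounds $\|u\|_\infty\ge\|v\|_p/5$ and $\|u\|_\infty\le100\|v\|_p$ thus holds with probability at least $0.99$.

With probability at least $0.99$, all $e_i\ge1/(100d)$. Moreover, $\mathbb E[e_i^{-2/p}\,\mathbf 1_{e_i\ge1/(100d)}]=O(\log2d)$. The inequalities of Markov and Hölder then give, with probability at least $0.98$,
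$$\|u\|_2^2=O(\log2d)\,d^{1-2/p}\|v\|_p^2 .$$

Hash the coordinates into $m$ buckets, and let $S_b(v)$ be the sum of the $u_i$ in bucket $b$ with independent random signs. By sign symmetry, the bucket of the largest coordinate has absolute value at least $\|u\|_\infty$ with probability at least $1/2$. This gives the second property.

By Fact 2.2, with probability $0.99$,
$$\max_b|S_b(v)|=O(\log2m)\big(\|u\|_\infty+\|u\|_2/\sqrt m\big).$$
Taking $m=\lceil C\log^4(2d)\,d^{1-2/p}/g^2\rceil$ and $g_0=C\log^2(2d)$, for a large constant $C$, gives the first property.

Finally, draw $\xi$ uniformly from $[0,5/r]$, and send each $\xi S_b(x)\bmod1$ to precision $0.01$. The receiver accepts if every received value is within $0.03$ of $\xi S_b(y)$ modulo $1$. A near pair is accepted with probability at least $0.95$.

If $|S_b(v)|\ge r/5$, then $\xi S_b(v)$ is within $0.05$ of an integer with probability at most $0.2$. So a far pair is rejected with probability at least $0.39$. Repeating $O(\log(1/\delta))$ times and thresholding the number of acceptances reduces the error to $\delta$. ∎

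## B Accuracy of the Sample

*Proof of Lemma 4.8.* We first choose hubs, which are used only in the analysis. Scan $P$ in increasing order of $\rho$. Make $q$ a hub if $B(q,2\rho(q))$ is disjoint from $B(h,2\rho(h))$ for every earlier hub $h$. Each $q\in P$ then has a hub $h$ with $\rho(h)\le\rho(q)$ and $\mathrm{dist}(q,h)\le4\rho(q)$.

Let $h(x)$ be the hub of $q(x)$, and let $\delta_x=\mathrm{dist}(x,h(x))$. By (1) and Lemma 4.5,
$$\rho(h(x))\le\theta_x,\qquad\delta_x\le5\theta_x,\qquad\sum_x\delta_x^z=O(\mathrm{OPT}+kF).$$

Let $n_h$ be the number of points with hub $h$, and let $\hat n_h$ be their weight in $S$. Put $W_h=F/\rho(h)^z$, so that $W_h\le w(B(h,\rho(h)))$. Whenever $\pi_x<1$, we have $1/\pi_x\le W_{h(x)}/\tau$. By Fact 2.2, with high probability every hub satisfies
$$|\hat n_h-n_h|\le\varepsilon(n_h+W_h).\tag{6}$$

Fix $C$. Let $U=\mathrm{cost}(X,C)+kF$ and $D_x=\mathrm{dist}(h(x),C)$. The triangle inequality gives $\sum_x(D_x+\delta_x)^z=O(U)$. We claim that
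$$\sum_h(n_h+W_h)\,\mathrm{dist}(h,C)^z=O(U).\tag{7}$$
The terms with $n_h$ sum to $\sum_xD_x^z=O(U)$. For the terms with $W_h$, disjointness shows that at most $k$ hubs have $\mathrm{dist}(h,C)\le2\rho(h)$, and each of these contributes at most $2^zF$. For any other hub, all of $B(h,\rho(h))$ is at distance at least $\mathrm{dist}(h,C)/2$ from $C$. By disjointness and (1), these hubs contribute $O(\mathrm{cost}(X,C))$ in total. This proves (7).

Let $f_x=\mathrm{dist}(x,C)^z-D_x^z$, so that $|f_x|\le z\delta_x(D_x+\delta_x)^{z-1}$. The error of the sample is
$$\sum_h(\hat n_h-n_h)\,\mathrm{dist}(h,C)^z+\sum_x\Big(\frac{\mathbf 1_{x\in S}}{\pi_x}-1\Big)f_x .$$
The first sum is $O(\varepsilon U)$ by (6) and (7). Points with $\delta_x\le\varepsilon D_x$ have $|f_x|=O(\varepsilon D_x^z)$. By (6) and (7), they also contribute $O(\varepsilon U)$ to the second sum. Points with $\pi_x=1$ contribute nothing to it.

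Every remaining point has $D_x+\delta_x\le2\delta_x/\varepsilon$ and $1/\pi_x=O(F/(\tau\delta_x^z))$. Each such term is therefore $O(F\varepsilon^{1-z}/\tau)$ in absolute value. Their total variance is at most
$$\sum_x\frac{f_x^2}{\pi_x}=O\Big(\frac F\tau\Big)\sum_x(D_x+\delta_x)^z\Big(\frac{\delta_x}{D_x+\delta_x}\Big)^{2-z}=O\Big(\frac{FU\varepsilon^{2-\bar z}}\tau\Big).$$
By Fact 2.2 and $U\ge kF$, their sum exceeds $\varepsilon U$ in absolute value with probability at most $2\exp(-\Omega(\tau k\varepsilon^{\bar z}))$. A union bound over the at most $|Y|^k$ choices of $C$ finishes the proof. ∎

## C The Cost of Describing a Coreset

*Proof of Lemma 5.4.* Let $\xi=7\cdot2^z\varepsilon$ and $Q=2^{\lfloor L/8\rfloor}$, and let $N=\lfloor c_0L/\varepsilon^2\rfloor$ for a small constant $c_0$. Let $Z$ consist of $N$ groups of $Q$ points each. A *transversal* chooses one point from each group.

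Draw $2^{\lfloor L/4\rfloor}$ independent uniform functions $f:Z\to\{1,2\}$. Let $\mathcal F$ contain these functions and their complements $3-f$.

Suppose that two transversals $Z_1,Z_2$ differ in at least $N/2$ groups. For a random $f$, the difference
$$\sum_{u\in Z_1}f(u)^z-\sum_{u\in Z_2}f(u)^z\tag{8}$$
is $(2^z-1)/2$ times a sum of between $N$ and $2N$ independent signs. By the standard lower bound on binomial tails, it is at least $\xi N$ with probability $\Omega(e^{-O(\xi^2N)})$. For small $c_0$, this probability is $\Omega(2^{-L/8})$.

The probability that no member of $\mathcal F$ achieves this is thus $\exp(-\Omega(2^{L/8}))$. There are at most $2^{NL}$ ordered pairs of transversals, and $L$ is at least a large multiple of $\log(1/\varepsilon)$. By a union bound, we can fix $\mathcal F$ so that every such pair has a function making (8) at least $\xi N$. For any other pair, some function makes (8) nonnegative, because complementation changes its sign.

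The space consists of $k$ copies of $Z\cup\mathcal F$. Within a copy, $\mathrm{dist}(f,u)=f(u)$, and all other nonzero distances are $2$. This is a metric with at most $2^L$ points.

A dataset consists of one transversal in each copy, so it is a word of length $kN$ over $[Q]$. By the Gilbert–Varshamov bound, there are $2^{\Omega(kNL)}$ such words with pairwise relative distance at least $3/4$. Any two of them differ in at least $N/2$ groups in at least $k/2$ copies.

Choosing a suitable center from $\mathcal F$ in each copy therefore makes their costs differ by at least $\xi Nk/2>3\varepsilon\cdot2^zkN$. Both costs are at most $2^zkN$, so no weighted set is a $(1+\varepsilon)$-coreset for both datasets. The output thus identifies a uniformly random codeword with probability at least $0.99$. By Fano's inequality, the protocol uses $\Omega(kNL)=\Omega(kL^2/\varepsilon^2)$ bits. ∎
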